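# RANK-INDEPENDENT ERROR BOUNDS FOR INTERPOLATIVE DECOMPOSITION VIA ADAPTIVE PROXY POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proxy point method compresses a kernel matrix block $K(X_0,Y_0)$ into an interpolative decomposition at a cost independent of $|Y_0|$. Suppose the kernel is uniformly within $\varepsilon$ of an expansion in $r$ basis functions. For their proxy points, Xing and Chow bound the root-mean-square error of each row by $O(r^2)\varepsilon$ plus $O(r)$ times the root-mean-square residual at the proxy points. For real continuous kernels with known basis functions and known $\varepsilon$, we replace these two factors by 13 and 3. The new bound holds with any prescribed probability below one for a randomized variant of the method, which samples $Y_0$ and adapts $O(r)$ weighted proxy points to the block. For every integer $q\ge1$, this variant attains row errors $O(q\varepsilon)$ with rank at most $(1+1/q)r$, and the order in $q$ is optimal. It evaluates $O(r)$ kernel entries per row, plus a number of entries bounded independently of the block size. We also show that adaptation is necessary. If a method of rank $O(r)$ sees $X_0$ only through $O(r)$ proxy points chosen in advance, its best worst-case error factor has order $r$, or order $\sqrt r$ when it may use $Y_0$.

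**Key words.** interpolative decomposition, proxy point method, kernel matrix, adaptive sampling, maximal volume, lower bounds

## 1. Introduction

Rank-structured representations of kernel matrices are built by compressing many blocks $K(X_0,Y_0)=(K(x,y))_{x\in X_0,y\in Y_0}$, where $X_0$ and $Y_0$ lie in domains $\mathcal X$ and $\mathcal Y$. A convenient compressed form is the interpolative decomposition (ID) [7],

$$K(X_0,Y_0)\approx UK(X_{\rm id},Y_0),\qquad X_{\rm id}\subset X_0.$$

The set $X_{\rm id}$ is called the skeleton. Since $Y_0$ may be very large, the *proxy point method* [16, 24] computes $U$ and $X_{\rm id}$ from a narrow matrix $K(X_0,Y_p)$ instead.

Xing and Chow [24, Theorem 4.1] analyzed this method for general kernels. Let $u_i^T$ be the $i$th row of $U$, and let

$$e_i(y)=K(x_i,y)-u_i^TK(X_{\rm id},y)$$

be the corresponding error function. Suppose $K$ has an $r$-term expansion with uniform error at most $\varepsilon$. For $r$ proxy points selected as they propose, their theorem gives

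$$\frac{\|e_i(Y_0)\|_2}{\sqrt{|Y_0|}}\le O(r^2)\,\varepsilon+O(r)\,\frac{\|e_i(Y_p)\|_2}{\sqrt{|Y_p|}}.\tag{1.1}$$

Their stated aim is a bound with factors of size $O(1)$, and their experiments identify the first term as the main source of overestimation.

Other analyses of proxy points concern the Laplace kernel [25] or complex-analytic kernels [14, 26]. Subsets of $Y_0$ have been used as proxy points in [6]. Uniformly sampled subsets are analyzed in [8, 15], where the bounds involve coherence and the matrix size. For general kernels, the sampling projections of Krieg, Pozharska, Ullrich, and Ullrich [13] reduce the first factor in (1.1) to $O(r^{3/2})$ with $2r$ proxy points.

Better factors are known when the selection may inspect the whole matrix. Osinsky and Zamarashkin [19] obtain the entrywise factor $4r$ from $2r-1$ rows and columns, and M. Ullrich [21] strengthens the benchmark in their bound. For the error measure in (1.1), the closest result is due to Neumayer and T. Ullrich [18]. They show that $k\ge r$ rows of maximal volume give the sharp factor $(k+1)/(k-r+1)$ relative to the best $r$-dimensional row space. This is an existence result, and the volumes are those of complete rows, which the proxy point method is designed to avoid forming.

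In this paper, we attain the order of that last bound at a cost independent of $|Y_0|$. We assume that $K$ is real and continuous, that the basis functions and $\varepsilon$ are known, and that points of $Y_0$ can be drawn at random. Starting from any proxy set allowed by [24, Theorem 4.1], our method produces $O(r)$ proxy points $\widehat Y_p$ with weights $w(y)$ summing to one. With probability at least $1-\delta$, all rows satisfy

$$\frac{\|e_i(Y_0)\|_2}{\sqrt{|Y_0|}}\le13\,\varepsilon+3\Big(\sum_{y\in\widehat Y_p}w(y)e_i(y)^2\Big)^{1/2}.\tag{1.2}$$

The residual and the rank are controlled as well. Given a tolerance $\tau\ge\varepsilon$ and an integer $q\ge1$, the residual is $O(q\tau)$. The rank is at most $1+1/q$ times the smallest length of an expansion with accuracy $\tau$ on $X_0\times\mathcal Y$. For fixed $q$ and $\delta$ and a suitable initial proxy set, the method evaluates $O(r|X_0|+r^{1+1+1/q}\log(2r))$ kernel entries.

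The bound (1.2) is for a modified algorithm, and we prove that a modification is unavoidable. The table lists worst-case factors multiplying $\varepsilon$. Its last three rows allow the number of proxy points and the rank to be sufficiently large constant multiples of $r$.

| Method | Proxy points depend on | Factor |
|---|---|---|
| Xing and Chow [24] | kernel and domains | $O(r^2)$ |
| Best nonadaptive method (Theorem 5.1) | kernel and domains | $\Theta(r)$ |
| Best nonadaptive method (Theorem 5.1) | also $Y_0$ | $\Theta(\sqrt r)$ |
| Algorithm 3.1 (Theorem 4.1) | also $Y_0$ and $X_0$ | $O(1)$ |

All results are in exact arithmetic, and the numerical constants have not been optimized.

## 2. Background

### 2.1. The existing error bound

Throughout, $\mathcal X$ and $\mathcal Y$ are compact, $K$ is real and continuous, and $X_0\subset\mathcal X$ and $Y_0\subset\mathcal Y$ are finite and nonempty. Let $\phi_1,\dots,\phi_r$ be linearly independent real continuous functions on $\mathcal Y$, with span $V$, and put $\Phi=(\phi_1,\dots,\phi_r)^T$. Write $f_x=K(x,\cdot)$ and

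$$\varepsilon_*=\sup_{x\in\mathcal X}\min_{\phi\in V}\|f_x-\phi\|_\infty.$$

Thus $f_x=v_x+R_x$ with $v_x\in V$ and $\|R_x\|_\infty\le\varepsilon_*$. The functions $v_x$ are used only in the analysis.

For $\tau\ge\varepsilon_*$, let $n(\tau)$ be the least dimension of a function space that contains a uniform $\tau$-approximation to every $f_x$ with $x\in X_0$. Clearly $n(\tau)\le r$.

Let $Y_p$ be a finite list of points in $\mathcal Y$, possibly with repetitions, such that

$$\operatorname{rank}\Phi(Y_p)=r.\tag{2.1}$$

With $S(y)=\Phi(Y_p)^\dagger\Phi(y)$, we have $\phi(y)=\phi(Y_p)S(y)$ for all $\phi\in V$. Suppose an ID of $K(X_0,Y_p)$ is computed by strong rank-revealing QR [11], with the entries of $U$ bounded by $C_{\rm qr}$. Then [24, Theorem 4.1] states that

$$\frac{\|e_i(Y_0)\|_2}{\sqrt{|Y_0|}}\le\Big(1+\max_y\|S(y)\|_1\Big)(1+C_{\rm qr}|Y_p|)\,\varepsilon_*+\|e_i(Y_p)\|_2\max_y\|S(y)\|_2.\tag{2.2}$$

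Taking $|Y_p|=r$ and $\max_y\|S(y)\|_2=O(\sqrt r)$ gives (1.1).

For a finitely supported positive measure $\omega$, write $\|f\|_\omega^2=\sum_y\omega(y)f(y)^2$. Let $\nu$ and $\mu$ be the uniform probability measures on $Y_0$ and $Y_p$. The left side of (2.2) is then $\|e_i\|_\nu$. We describe the quality of $Y_p$ by any number

$$\Lambda\ge|Y_p|\max\Big\{1,\ \max_y\|S(y)\|_2^2\Big\}.\tag{2.3}$$

Then $\Lambda\ge r$ and $\|\phi\|_\infty^2\le\Lambda\|\phi\|_\mu^2$ for $\phi\in V$. Subsection 5.1 recalls why $\Lambda=2r$ can always be arranged.

### 2.2. Sampling and sparsification

We use two published results. First, let $Q$ be a positive definite quadratic form on a $d$-dimensional space. Let $Q_1,\dots,Q_s$ be independent, identically distributed quadratic forms with $0\le Q_j\le LQ$ and $\mathbb EQ_j\le Q$. If $0<\theta\le1$ and $s\ge3L\theta^{-2}\log(2d/\delta)$, then

$$\Big|\frac1s\sum_{j=1}^sQ_j-\mathbb EQ_1\Big|\le\theta Q\qquad\text{with probability at least }1-\delta.\tag{2.4}$$

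Indeed, in coordinates where $Q$ is the identity, the centered summands have norm at most $L$ and variance at most $LI$. The matrix Bernstein inequality [20, Theorem 1.4] bounds the failure probability by $2d\exp(-3s\theta^2/(8L))$.

Second, suppose that $b_1,\dots,b_m\in\mathbb R^d$ satisfy $\sum_jb_jb_j^T=I$. Batson, Spielman, and Srivastava [3, Theorem 3.1] construct weights $c_j\ge0$, at most $9d$ of them nonzero, with $I\preceq\sum_jc_jb_jb_j^T\preceq4I$. The construction takes $O(md^3)$ operations.

Let $\omega$ have total mass $M$, and let $W$ be a function space of dimension at most $d$. Apply their result to $W+\operatorname{span}\{1\}$ in $L_2(\omega)$. The resulting measure has mass between $M$ and $4M$. Normalizing it gives a probability measure $w$ on at most $9(d+1)$ points with

$$\frac1{4M}\|f\|_\omega^2\le\|f\|_w^2\le\frac4M\|f\|_\omega^2,\qquad f\in W.\tag{2.5}$$

We call this *sparsifying $\omega$ on $W$*.

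### 2.3. Regularized volume

Fix $\lambda>0$. For finite lists of functions $A=(A_j)$ and $B=(B_j)$, write $u^TA=\sum_ju_jA_j$ and define

$$H_\omega(A)=\log\det\big(I+\lambda^{-2}(\langle A_i,A_j\rangle_\omega)_{ij}\big),\qquad H_\omega(B\mid A)=H_\omega(A,B)-H_\omega(A),$$

$$\ell_\omega(f\mid A)=\min_u\big\{\lambda^{-2}\|f-u^TA\|_\omega^2+\|u\|_2^2\big\}.\tag{2.6}$$

The map $f\mapsto\ell_\omega(f\mid A)$ is a positive semidefinite quadratic form bounded by $\lambda^{-2}\|f\|_\omega^2$. Taking a Schur complement gives

$$H_\omega(B\mid A)=\log\det(I+\Gamma),\qquad\text{where}\quad v^T\Gamma v=\ell_\omega(v^TB\mid A).\tag{2.7}$$

In particular, $H_\omega(f\mid A)=\log(1+\ell_\omega(f\mid A))$. This increment is nonnegative and cannot increase when $A$ is enlarged. Hence $H_\omega$ is monotone and submodular.

The *contribution* of $B_j$ is the decrease in $H_\omega(B\mid A)$ when $B_j$ is deleted. By Cramer's rule,

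$$J_\omega(B\mid A):=\operatorname{tr}(I+\Gamma)^{-1}=\sum_j\exp(-\text{contribution of }B_j).\tag{2.8}$$

We need one perturbation estimate. If $B$ and $B'$ have the same length, then

$$|H_\omega(B\mid A)-H_\omega(B'\mid A)|\le J_\omega(B\mid A)+2\lambda^{-2}\sum_j\|B_j-B_j'\|_\omega^2.\tag{2.9}$$

To prove it, regard $B$ and $B'$ as matrices whose columns lie in the inner product space defined by $\ell_\omega(\cdot\mid A)$. By Mirsky's inequality [17], their singular values satisfy

$$\sum_j(\rho_j-\rho_j')^2\le\sum_j\ell_\omega(B_j-B_j'\mid A)\le\lambda^{-2}\sum_j\|B_j-B_j'\|_\omega^2.$$

The function $\psi(\rho)=\log(1+\rho^2)$ has $|\psi''|\le2$, so

$$|\psi(\rho')-\psi(\rho)|\le\frac{2\rho}{1+\rho^2}|\rho'-\rho|+(\rho'-\rho)^2\le\frac1{1+\rho^2}+2(\rho'-\rho)^2.$$

Summing over the singular values proves (2.9).

## 3. Adaptive proxy point method

The method takes numbers $\tau\ge\varepsilon\ge\varepsilon_*$ with $\varepsilon>0$, an integer $q\ge1$, and a failure probability $\delta\in(0,1)$. Its internal parameters are

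$$a=\frac1{4q},\qquad\theta=\frac a8,\qquad\lambda=30\sqrt q\,\tau,\qquad\beta=5\sqrt\Lambda\,\varepsilon,$$

$$t_0=\log(16q),\qquad t_j=t_0+2+4aj\quad(j\ge1),\qquad N=\Big\lceil\frac{t_qr^{1/q}}a\Big\rceil,\qquad\delta_0=\frac\delta{qN+3}.$$

For $X\subset X_0$, the symbol $f_X$ denotes the list $(f_x)_{x\in X}$, and similarly for other families of functions.

> **Algorithm 3.1** Adaptive proxy point method
>
> **Input:** $K$, $\Phi$, $Y_p$, $\Lambda$, $X_0$, random access to $Y_0$, and $\varepsilon,\tau,q,\delta$.
>
> **Output:** $U$, $X_{\rm id}$, and proxy points $\widehat Y_p$ with weights $w$.
>
> **Step 1:** Draw $\lceil12\Lambda\log(2r/\delta_0)\rceil$ independent points from $\nu$, with empirical probability measure $\widehat\nu$. Sparsify $\widehat\nu+\mu$ on $V$ to obtain $\sigma$. Let $P$ be the least squares projection onto $V$ in $\|\cdot\|_\sigma$. Compute $g_x=Pf_x$ for $x\in X_0$, and write $h_x=f_x-g_x$.
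>
> **Step 2:** Set $X=\mathrm{Select}(\emptyset,t_0)$.
>
> **Step 3:** For $j=1,\dots,q$, repeat $N$ times: $X\leftarrow X\cup\mathrm{Select}(X,t_j)$.
>
> **Step 4:** Set $X_{\rm id}=X$. Sparsify $\mathrm{Probe}(X)$ on $V+\operatorname{span}f_X$ to obtain $w$, with support $\widehat Y_p$. For $x_i\notin X$, let $u_i$ be the minimizer defining $\ell_w(f_{x_i}\mid f_X)$. For $x_i\in X$, let $u_i$ be the corresponding coordinate vector.

### 3.1. Probing and selection

**Probe$(X)$.** Put $k=|X|$ and perform

$$s=\big\lceil75\Lambda(k+1)\theta^{-2}\log(6(r+k)/\delta_0)\big\rceil$$

independent trials. In each trial, draw $y$ from $\nu$ and, independently, a label uniformly from $X\cup\{*\}$. If the label is $*$, accept $y$. If it is $x\in X$, accept $y$ with probability $h_x(y)^2/\beta^2$. The overall acceptance probability of $y$ is

$$\alpha(y)=\frac1{k+1}\Big(1+\beta^{-2}\sum_{x\in X}h_x(y)^2\Big).$$

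Return the measure $\omega$ obtained from $\sigma$ by adding mass $1/(s\alpha(y))$ for every accepted $y$. The value $\alpha(y)$ is computed only after acceptance.

**Select$(X,t)$.** Compute $\omega=\mathrm{Probe}(X)$ and define

$$G(Z)=H_\omega(g_Z\mid f_X),\qquad Z\subset X_0\setminus X.$$

Starting from $Z=\emptyset$, make either of the following moves for as long as one is available, and then return $Z$:

- delete $x\in Z$ if $G(Z)-G(Z\setminus\{x\})<t$;
- insert $x\in X_0\setminus(X\cup Z)$ if $G(Z\cup\{x\})-G(Z)>t+a$.

Each move increases $G(Z)-(t+a/2)|Z|$ by more than $a/2$, so the search terminates.

### 3.2. Algorithm interpretation

The error of an ID with skeleton $X$ splits as

$$e_i=(g_{x_i}-u_i^Tg_X)+h_{x_i}-u_i^Th_X.$$

The first term can be computed from a proxy matrix, and Step 1 makes the second of size $O(\varepsilon)$ in $\|\cdot\|_\nu$. The third can have size $\sqrt r\,\varepsilon$ even when $\|u_i\|_2=O(1)$, because the remainders of the skeleton rows may reinforce each other.

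This third term involves only skeleton rows, so Probe can measure it without reading the other rows. Select then adds rows to compensate for it. The new rows bring their own remainders, which is why the process is repeated. The main task of the analysis is to show that few repetitions and few additional rows suffice.

### 3.3. Connection with existing techniques

Step 1 follows the sample-and-sparsify approach to least squares in [2, 13]. The quantity (2.6) is a form of ridge leverage score [1]. Sampling by squared residuals goes back to [9], and rejection sampling is used to accelerate randomized pivoting in [10]. Local search on determinants underlies [4, 11], and its relation to submodularity is discussed in [12]. Our contribution is a selection scheme that works with inexact volumes computed from few entries, together with the analysis in Subsections 4.2–4.4 showing that their errors do not accumulate.

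## 4. Error analysis

### 4.1. Accuracy of the sampled norms

Apply (2.4) to the samples of Step 1, with $Q(\phi)=\|\phi\|_{\nu+\mu}^2$, $L=\Lambda$, and accuracy $1/2$. With probability at least $1-\delta_0$, it gives $\|\phi\|_{\widehat\nu+\mu}^2\ge\frac12\|\phi\|_{\nu+\mu}^2$ on $V$. By (2.5) with $M=2$,

$$\|\phi\|_\nu\le4\|\phi\|_\sigma,\qquad\|\phi\|_\infty\le4\sqrt\Lambda\,\|\phi\|_\sigma,\qquad\phi\in V.\tag{4.1}$$

Now $h_x=R_x-PR_x$, and both $h_x$ and $PR_x$ have $\sigma$-norm at most $\varepsilon$. With $\pi=\nu+\sigma$, it follows that

$$\|h_x\|_\nu\le5\varepsilon,\qquad\|h_x\|_\pi^2\le26\varepsilon^2,\qquad\|h_x\|_\infty\le\beta.\tag{4.2}$$

The uniform bounds hold for every outcome of Step 1, because $\|\phi\|_\mu^2\le8\|\phi\|_\sigma^2$ always. Thus $P$ and the acceptance probabilities are always well defined.

Next, condition on everything preceding a call to Probe$(X)$. For $(\phi,u)\in V\times\mathbb R^k$, let

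$$e=\phi+u^Th_X,\qquad Q(\phi,u)=\|e\|_\pi^2+\varepsilon^2\|u\|_2^2.$$

This form is positive definite. Since $Pe=\phi$, we have $\|\phi\|_\sigma\le\|e\|_\sigma$. By (4.1) and the Cauchy–Schwarz inequality,

$$e(y)^2\le\big(16\Lambda\|e\|_\sigma^2+\beta^2\|u\|_2^2\big)(k+1)\alpha(y)\le25\Lambda(k+1)\,\alpha(y)\,Q(\phi,u).$$

Let $\xi$ indicate acceptance in one trial. The random form $\xi e(y)^2/\alpha(y)$ has mean $\|e\|_\nu^2\le Q$ and is at most $25\Lambda(k+1)Q$. Therefore (2.4) gives, with probability at least $1-\delta_0/3$,

$$\big|\|e\|_\omega^2-\|e\|_\pi^2\big|\le\theta\big(\|e\|_\pi^2+\varepsilon^2\|u\|_2^2\big)\qquad\text{for all }u\text{ and all }e\in V+u^Tf_X.\tag{4.3}$$

Here we used $V+u^Tf_X=V+u^Th_X$.

The variable $\xi/\alpha(y)$ has mean one and is at most $k+1$. Also, $\mathbb E\xi\le(1+k/\Lambda)/(k+1)$ by (4.2). Two scalar applications of (2.4), each with $L=k+1$ and failure probability $\delta_0/3$, yield

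$$|\omega(\mathcal Y)-2|\le\theta,\qquad\#\{\text{accepted trials}\}\le\frac{2s(1+k/\Lambda)}{k+1}.\tag{4.4}$$

There are $qN+2$ probes, each with fresh randomness. Hence (4.1)–(4.4) hold throughout the algorithm with probability at least $1-\delta$. We assume this event for the rest of the section. In particular, every probe satisfies

$$\|\phi\|_\omega^2\le17(1+\theta)\|\phi\|_\sigma^2\le18\|\phi\|_\sigma^2,\qquad\phi\in V.\tag{4.5}$$

### 4.2. Computed and true gains

Consider a call to Select$(X,t)$ with $t\ge t_0$. Its function $G$ approximates the true gain

$$F_X(Z)=H_\pi(f_Z\mid f_X).$$

Since $\varepsilon\le\lambda$, (4.3) implies

$$(1-\theta)\,\ell_\pi(\phi\mid f_X)\le\ell_\omega(\phi\mid f_X)\le(1+\theta)\,\ell_\pi(\phi\mid f_X),\qquad\phi\in V.\tag{4.6}$$

The matrices $I+\Gamma$ in (2.7) for the list $g_Z$ obey the same inequalities. Consequently,

$$|G(Z)-H_\pi(g_Z\mid f_X)|\le2\theta|Z|=\tfrac a4|Z|,\qquad J_\pi(g_Z\mid f_X)\le(1+\theta)J_\omega(g_Z\mid f_X).$$

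Apply (2.9), with the measure $\pi$, to $f_Z$ and $g_Z$ in either order. By (4.2), its last term is at most $52\varepsilon^2\lambda^{-2}|Z|\le a|Z|/4$. Thus

$$|F_X(Z)-G(Z)|\le\tfrac a2|Z|+(1+\theta)\min\big\{J_\pi(f_Z\mid f_X),\,J_\omega(g_Z\mid f_X)\big\}.\tag{4.7}$$

Suppose that all elements of $Z$ contribute at least $t_0$ to $F_X(Z)$, or that all contribute at least $t_0$ to $G(Z)$. Because $\exp(-t_0)=a/4$, (2.8) and (4.7) then give

$$|F_X(Z)-G(Z)|\le a|Z|.\tag{4.8}$$

This applies to the set $Z$ returned by Select. For that set, the stopping rule and submodularity also give

$$G(Z)\ge t|Z|,\qquad G(Z\cup Z')\le G(Z)+(t+a)|Z'|\quad\text{for all }Z'\subset X_0\setminus X.\tag{4.9}$$

### 4.3. Size of the skeleton

Let $X^{(1)}$ be the output of Step 2, let $k_0=|X^{(1)}|$, and let $n=n(\tau)$. Take an $n$-dimensional space $E$ as in the definition of $n(\tau)$. Each $g_x$ is within $\tau$ of $PE$ in $\|\cdot\|_\sigma$. By (4.5), it is within $\sqrt{18}\,\tau$ of $PE$ in the norm $\|\cdot\|_\omega$ used in Step 2.

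Let $\gamma_1\ge\dots\ge\gamma_{k_0}$ be the eigenvalues of the matrix $\Gamma$ for $g_{X^{(1)}}$. The Eckart–Young theorem gives $\sum_{j>n}\gamma_j\le18k_0\tau^2/\lambda^2\le ak_0/4$. Together with (2.8), this yields

$$\frac{ak_0}4\ge\sum_j\frac1{1+\gamma_j}\ge\sum_{j>n}(1-\gamma_j)\ge k_0-n-\frac{ak_0}4.$$

Therefore

$$k_0\le\frac n{1-a/2}.\tag{4.10}$$

To follow Step 3, define the *excess* of a skeleton $X$ at level $c$ by

$$D_X(c)=\max_{Z\subset X_0\setminus X}\big(F_X(Z)-c|Z|\big)\ge0.$$

It is nonincreasing in $c$ and, by submodularity, in $X$. For disjoint sets, $F_X(Z\cup Z')=F_X(Z)+F_{X\cup Z}(Z')$. Hence

$$D_X(c)-D_{X\cup Z}(c)\ge F_X(Z)-c|Z|.\tag{4.11}$$

We first bound the excess after Step 2. Let $G$ and $\omega$ belong to that step, and let $Z\subset X_0\setminus X^{(1)}$. Eigenvalue interlacing gives

$$J_\omega(g_{X^{(1)}\cup Z}\mid\emptyset)\le J_\omega(g_{X^{(1)}}\mid\emptyset)+|Z|\le\frac{ak_0}4+|Z|.$$

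By (4.7) and (4.9),

$$F_\emptyset(X^{(1)}\cup Z)\le G(X^{(1)})+(t_0+a)|Z|+ak_0+(1+a)|Z|.$$

On the other hand, (4.8) gives $F_\emptyset(X^{(1)})\ge G(X^{(1)})-ak_0$. Subtracting, we obtain

$$D_{X^{(1)}}(c_0)\le2ak_0,\qquad c_0=t_0+1+2a.\tag{4.12}$$

By (4.8) and (4.9), every set $Z$ added in Step 3 satisfies

$$F_X(Z)\ge(t_j-a)|Z|\ge(c_0+1)|Z|.$$

By (4.11), adding it lowers the excess at level $c_0$ by at least $|Z|$. Step 3 therefore adds at most $2ak_0$ points in total, and

$$|X_{\rm id}|\le\frac{1+2a}{1-a/2}\,n\le(1+4a)\,n=\Big(1+\frac1q\Big)n.\tag{4.13}$$

### 4.4. Decay of the excess

Consider one call in Step 3, with skeleton $X$, threshold $t$, and output $Z$. Let $Z'$ attain the maximum in $D_X(t+2a)$. Every element of $Z'$ contributes at least $t+2a$ to $F_X(Z')$, since otherwise deleting it would increase the objective. Thus (4.8) applies to $Z'$. Monotonicity and (4.9) give

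$$F_X(Z')\le G(Z\cup Z')+a|Z'|\le G(Z)+(t+2a)|Z'|.$$

In other words, $D_X(t+2a)\le G(Z)$. Applying (4.11), (4.8), and (4.9) to $Z$, we find

$$D_X(t-2a)-D_{X\cup Z}(t-2a)\ge G(Z)-(t-a)|Z|\ge\frac at\,G(Z)\ge\frac at\,D_X(t+2a).\tag{4.14}$$

Let $X^{(j+1)}$ be the skeleton after the $N$ calls with threshold $t_j$, and put $d_j=D_{X^{(j)}}(t_j-2a)$. Since $t_j+2a=t_{j+1}-2a$, the last excess in (4.14) is at least $d_{j+1}$ during each of these calls. Summing (4.14) over them gives

$$d_j\ge\frac{Na}{t_j}\,d_{j+1}\ge r^{1/q}d_{j+1},\qquad j=1,\dots,q.$$

Since $t_1-2a\ge c_0$, (4.10) and (4.12) give $d_1\le2ak_0\le4r/7$. Hence $d_{q+1}\le4/7$.

The level of this last excess is $t_{q+1}-2a\le t_0+7/2$. Testing it on a single point $x\in X_0\setminus X_{\rm id}$ shows that

$$\ell_\pi(f_x\mid f_{X_{\rm id}})\le16q\exp(7/2+4/7)\le31^2q.\tag{4.15}$$

### 4.5. Error of the computed ID

Let $X=X_{\rm id}$, and let $M$ be the mass of the last probe. We have $|M-2|\le\theta\le1/32$. By (2.5) and (4.6),

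$$\ell_w(\phi\mid f_X)\le\frac{4(1+\theta)}M\,\ell_\pi(\phi\mid f_X)\le1.45^2\,\ell_\pi(\phi\mid f_X),\qquad\phi\in V.$$

Apply this to $v_x=f_x-R_x$, noting that $\|R_x\|_w\le\varepsilon$ and $\|R_x\|_\pi\le\sqrt2\,\varepsilon$. For $x\in X_0\setminus X$, the triangle inequality and (4.15) give

$$\ell_w(f_x\mid f_X)^{1/2}\le1.45\Big(31\sqrt q+\frac{\sqrt2\,\varepsilon}\lambda\Big)+\frac\varepsilon\lambda\le46\sqrt q.$$

By the definition of $u_i$ in Step 4,

$$\|u_i\|_2\le46\sqrt q,\qquad\|e_i\|_w\le46\sqrt q\,\lambda=1380\,q\tau.\tag{4.16}$$

These bounds hold trivially for skeleton rows.

In the other direction, (2.5) and (4.3) show that every $e\in V+u^Tf_X$ satisfies

$$\|e\|_\nu^2\le\frac{4M}{1-\theta}\|e\|_w^2+\frac\theta{1-\theta}\,\varepsilon^2\|u\|_2^2\le9\|e\|_w^2+\frac{\varepsilon^2\|u\|_2^2}{31q}.$$

Taking $e=e_i-R_{x_i}$ and $u=-u_i$ gives

$$\|e_i\|_\nu\le\varepsilon+3\big(\|e_i\|_w+\varepsilon\big)+\frac{46}{\sqrt{31}}\,\varepsilon\le13\varepsilon+3\|e_i\|_w.\tag{4.17}$$

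### 4.6. Cost and summary

By (4.13), every probed skeleton has $k\le2r\le2\Lambda$ points. The measures $\sigma$ and $w$ have at most $9r+9$ and $27r+9$ support points, respectively. These are the only points at which all rows are evaluated.

A probe evaluates at most one kernel entry per trial and $k$ entries per accepted trial. By (4.4), this is at most $7s$ entries, where $s=O(q^2\Lambda r\log(2qr/\delta))$. There are $O(q^2\log(2q)\,r^{1/q})$ probes.

For the operation count, we charge one unit for a random draw or an evaluation of $K$ or $\phi_j$. The symbol $\widetilde O$ hides factors polynomial in $q$ and logarithmic in $r$, $|X_0|$, $1/\delta$, and $2+\|K\|_\infty/\tau$. A trial costs $O(r)$ operations, and an accepted point costs $O(r^2)$. A probe and its Gram matrix therefore cost $\widetilde O(\Lambda r^2)$.

In Select, factoring the form $\ell_\omega(\cdot\mid f_X)$ on $V$ produces vectors $b_x\in\mathbb R^r$ such that

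$$G(Z)=\log\det\Big(I+\sum_{x\in Z}b_xb_x^T\Big).$$

This takes $O(r^2|X_0|+r^3)$ operations. Rank-one updates then carry out each move in $O(r|X_0|+r^2)$ operations. By (4.5), $\|b_x\|_2\le\|K\|_\infty/\tau$, so there are at most $(2r/a)\log(1+|X_0|\|K\|_\infty^2/\tau^2)$ moves. Finally, the two sparsifications cost $\widetilde O(\Lambda r^3)$, and the least squares problems cost $O(r^2|X_0|+r^3)$.

Together with (4.13), (4.16), and (4.17), these counts prove the main result.

**THEOREM 4.1 (Error bound for the adaptive proxy point method).** *Let $K$ be real and continuous on a product of compact domains $\mathcal X\times\mathcal Y$. Let $\phi_1,\dots,\phi_r$ be linearly independent real continuous functions on $\mathcal Y$, and let $Y_p$ and $\Lambda$ satisfy (2.1) and (2.3). Let $\tau\ge\varepsilon\ge\varepsilon_*$ with $\varepsilon>0$, let $q\ge1$ be an integer, and let $0<\delta<1$. For any finite nonempty $X_0\subset\mathcal X$ and $Y_0\subset\mathcal Y$, Algorithm 3.1 has all of the following properties with probability at least $1-\delta$.*

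1. *It returns at most $27r+9$ proxy points, with weights summing to one, and every row satisfies*

$$\frac{\|e_i(Y_0)\|_2}{\sqrt{|Y_0|}}\le13\varepsilon+3\|e_i\|_w,\qquad\|e_i\|_w\le1380\,q\tau,\qquad\|u_i\|_2\le46\sqrt q.$$

2. *The rank satisfies $|X_{\rm id}|\le(1+1/q)\,n(\tau)\le(1+1/q)\,r$.*

3. *It uses $\widetilde O(r^{2+1/q}|X_0|+\Lambda r^3)$ operations, and the number of kernel evaluations is at most*

$$(36r+18)|X_0|+O\big(q^4\log(2q)\,\Lambda\,r^{1+1/q}\log(2qr/\delta)\big).$$

*Evaluations of the basis functions are included in the operation count, not in the count of kernel evaluations.*

Unlike (2.2), the error bound contains neither $r$ nor a norm of $S$. A poor initial proxy set increases the cost but does not weaken the accuracy guarantee. For $q=1$ and $\tau=\varepsilon$, the rank is at most $2r$ and every row error is at most an absolute constant times $\varepsilon$.

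The guarantee concerns the sampled set $Y_0$, whereas (2.2) holds for all $Y_0\subset\mathcal Y$ at once. This difference cannot be removed. A bound for all $Y_0$ is an entrywise bound, and in that norm any skeleton of polynomially many rows can lose a factor $r^{1/2-o(1)}$ [22, Theorem 7.7].

## 5. Proxy point selection and optimality

### 5.1. Selection of the initial proxy points

We recall a standard maximal-volume argument; see [4, 19]. Let a compact set $T$ span $\mathbb R^d$. Choose a matrix $A$ with $2d$ columns from $T$, allowing repetitions, that maximizes $\det(AA^T)$.

Appending a column $z\in T$ multiplies this determinant by $1+\|A^\dagger z\|_2^2$. By the Cauchy–Binet formula, the $2d+1$ determinants obtained by then deleting one column sum to $d+1$ times the enlarged determinant. Each of them is at most $\det(AA^T)$. Hence

$$\|A^\dagger z\|_2^2\le\frac d{d+1},\qquad\|A^\dagger z\|_1\le\sqrt{2d},\qquad z\in T.\tag{5.1}$$

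Taking $T=\Phi(\mathcal Y)$ gives $2r$ initial proxy points with $\Lambda=2r$. They depend only on the basis and the domain, so their selection is a precomputation. For fixed $q$ and $\delta$, Algorithm 3.1 then needs $O(r|X_0|+r^{2+1/q}\log(2r))$ kernel evaluations.

### 5.2. Selection without adaptation

A *nonadaptive method of size $m$* chooses at most $m$ proxy points without reference to $X_0$. It then computes $U$ and at most $m$ skeleton indices, using no information about $X_0$ other than $K(X_0,Y_p)$. It may know the kernel and the basis, use weights and randomness, and perform unlimited computation. We call it *oblivious* if it also makes no use of $Y_0$. The method of [24] is oblivious.

Upper bounds follow from (5.1). Use the $2r$ proxy points above, and put $g_x=f_x(Y_p)S(\cdot)$ and $h_x=f_x-g_x$. Then $\|h_x\|_\infty\le(1+\sqrt{2r})\varepsilon_*$. Apply (5.1) again to $\{g_x:x\in X_0\}$ within its span. This gives a skeleton $X$ of at most $2r$ points, with $g_{x_i}=u_i^Tg_X$ and $\|u_i\|_1\le\sqrt{2r}$. Since $e_i=h_{x_i}-u_i^Th_X$,

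$$\|e_i\|_\infty\le(1+\sqrt{2r})^2\varepsilon_*.\tag{5.2}$$

If $Y_0$ may be used, define $g_x$ instead by Step 1 of Algorithm 3.1, with $\nu$ in place of $\widehat\nu$. Then $\|h_x\|_\nu\le5\varepsilon_*$, and the same argument gives

$$\|e_i\|_\nu\le5(1+\sqrt{2r})\,\varepsilon_*.\tag{5.3}$$

For the lower bounds, assume $1\le m\le r^2/96$. By Bertrand's postulate, there is an odd prime $p$ with $r/4<p\le r/2$. Consider the $p^2$ unit vectors

$$p^{-1/2}\big(\exp(2\pi\mathrm i(c_2t^2+c_1t)/p)\big)_{t=0}^{p-1},\qquad0\le c_1,c_2<p.$$

By the evaluation of quadratic Gauss sums, distinct vectors have inner product of modulus at most $p^{-1/2}$ [23]. Regard them as vectors in $\mathbb R^{2p}$ and keep $L=6m\le p^2$ of them, denoted $z_1,\dots,z_L$.

Define a matrix with columns $b\in\{1,\dots,L\}$ and rows $(l,i,j,\zeta)\in\{1,\dots,L\}^3\times\{\pm1\}$ by

$$A_{(l,i,j,\zeta),b}=p\langle z_l,z_b\rangle+\zeta p\langle z_l,z_i\rangle\,\mathbf 1_{l\ne i}\,\mathbf 1_{b=j}.\tag{5.4}$$

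The second term has the form $c\,\mathbf 1_{b=j}$ with $|c|\le\sqrt p$. It differs from $c\langle z_j,z_b\rangle$ by at most one. Every row is therefore uniformly within one of the space $\{b\mapsto\langle v,z_b\rangle:v\in\mathbb R^{2p}\}$, whose dimension is at most $r$.

To obtain a smooth kernel on two intervals, number the rows by consecutive integers $\iota$. Take a smooth function $0\le\chi\le1$ supported in $(-1/2,1/2)$ with $\chi(0)=1$, and set

$$K(x,y)=\sum_{\iota,b}A_{\iota,b}\,\chi(x-\iota)\chi(y-b).$$

Extend the approximating space in the same way, and enlarge it to dimension $r$ if necessary. Then $\varepsilon_*\le1$, and each proxy point reveals at most one column of $A$.

Choose $i,j,\zeta$ independently and uniformly. Let $X_0$ consist of the rows $(l,i,j,\zeta)$, in the order $l=1,\dots,L$. Take $Y_0=\{1,\dots,L\}$, or $Y_0=\{i,j\}$ if the method is oblivious.

Fix the method's random choices. Unless column $j$ is revealed, the method sees only the first term of (5.4), and so returns one fixed output. Each of the following events has probability at most $1/6$:

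- column $j$ is revealed;
- row $i$ belongs to the skeleton of that fixed output;
- $i=j$.

Suppose none of them occurs, and put $\kappa=\sum_l(u_i)_l\langle z_l,z_i\rangle$, summed over the skeleton. Then

$$e_i(i)=p(1-\kappa),\qquad e_i(j)=c'-\zeta p\kappa,$$

where $c'$ and $\kappa$ do not depend on $\zeta$. At least one of the two signs gives $|e_i(j)|\ge p|\kappa|$. Thus, with probability at least $1/4$,

$$i\ne j\qquad\text{and}\qquad e_i(i)^2+e_i(j)^2\ge p^2\big((1-\kappa)^2+\kappa^2\big)\ge p^2/2.$$

The root-mean-square error is then at least $p/\sqrt{12m}$ for the first choice of $Y_0$, and at least $p/2$ for the second. By averaging, some fixed $(i,j,\zeta)$ has this property with probability at least $1/4$ over the method's randomness. Since $p>r/4$, we have proved the following result.

**THEOREM 5.1 (Nonadaptive proxy point methods).** *In the setting of Subsection 2.1, there is an oblivious method of size $2r$ satisfying (5.2), and a nonadaptive method of size $9r+9$ satisfying (5.3).*

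*Conversely, let $1\le m\le r^2/96$. There are a smooth kernel on a product of intervals and $r$ basis functions with $\varepsilon_*\le1$ such that every nonadaptive method of size $m$ has an input $X_0,Y_0$ on which*

$$\max_i\frac{\|e_i(Y_0)\|_2}{\sqrt{|Y_0|}}\ge\frac r{14\sqrt m}$$

*with probability at least $1/4$. For oblivious methods, the right side can be replaced by $r/8$.*

In particular, no choice of $O(r)$ proxy points gives the original algorithm a bound of the form $O(1)\varepsilon_*$ for general kernels.

### 5.3. Dependence on the rank allowance

The factor $q$ in Theorem 4.1 is needed even when the whole matrix is known. The following example is a real, uniformly approximable version of the sharpness examples in [5, 18].

Let $q\ge2$ and $r=b(q-1)$ for an integer $b\ge1$. Take distinct rows $\eta_{l,j}$ of a Hadamard matrix, indexed by $1\le l\le b$ and $0\le j<q$. They are orthonormal in the root-mean-square norm. Form the $bq$ rows

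$$f_{l,j}=\eta_{l,0}+2q\,\eta_{l,j}\quad(1\le j<q),\qquad f_{l,q}=\eta_{l,0}-2q\sum_{j=1}^{q-1}\eta_{l,j}.$$

With the $r$ basis functions $\eta_{l,j}$, $j\ge1$, we have $\varepsilon_*\le1$. The matrix extends to a smooth kernel as in Subsection 5.2.

Since $(1+1/q)r<bq$, an ID of rank at most $(1+1/q)r$ omits a row, say from group $l$. The error of that row is a combination of the rows above in which one of the coefficients $c_1,\dots,c_q$ of group $l$ equals one. Its squared norm is at least

$$\Big(\sum_{j=1}^qc_j\Big)^2+4q^2\sum_{j=1}^{q-1}(c_j-c_q)^2.$$

If the error were below $q/2$, then $|c_j-c_q|<1/4$ for all $j$. Every $c_j$ would then exceed $1/2$, and the first term would exceed $q^2/4$, a contradiction. Hence some row has error at least $q/2$.

## 6. Conclusion

For real continuous kernels with known basis functions and a known expansion accuracy, adapting the proxy points to the block removes the dependence on $r$ from the error bound of Xing and Chow. The resulting randomized ID has the optimal order of trade-off between rank and row error, and its cost remains independent of $|Y_0|$. Nonadaptive methods of size $O(r)$ must lose a factor of order $\sqrt r$, and oblivious ones a factor of order $r$.

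The price is that the final proxy points depend on the block, so only the basis and the initial proxy points can be reused. The constant in the residual bound is large, and we have not tested the method numerically. We also do not know whether the factor $r^{1/q}$ in the probing cost can be replaced by a power of $\log r$ while the error factor stays bounded.
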